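\documentclass[12pt, reqno]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[top=3cm,bottom=3cm,left=3cm,right=3cm]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem*{theoremA}{Theorem A}
\newtheorem*{theoremB}{Theorem B}
\newtheorem*{theoremC}{Theorem C}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cW}{\mathcal{W}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\begin{document}

\title[The type of the Wills functional]{L\'evy constants, metric entropy and
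the type of the Wills functional}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Wills functional, Gaussian processes, modulus of continuity, metric
entropy, sharp constants, Steiner entire function}
\subjclass[2020]{60G15, 60G17, 52A40, 30D15}

\begin{abstract}
For a compact Gaussian-bounded set, the order of growth of the Wills functional
determines the entropy exponent and the critical H\"older exponent of the
isonormal process. We compare the leading constants that go with these
exponents: the Wills type $\sigma$, the entropy constant $E$, and the almost
sure L\'evy constant $L$. For every order $\rho\in(0,1)$ we bound $\sigma$ from
above and below by explicit multiples of $L^{2-\rho}$ and of $E^{1-\rho/2}$.
Three of the four constants are best possible. For the fourth, in the upper bound
of $\sigma$ by $L$, we find the best constant among convex sets; it is attained
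by a product of Euclidean balls. At order one, on logarithmic scales, the Wills
functional determines the L\'evy constant exactly.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{The isonormal process and the Wills functional}

Let $X$ be the isonormal process on a separable real Hilbert space $H$, so that
$X$ is centered Gaussian and $\E X_sX_t=\la s,t\ra$. A set $T\subset H$ is
\emph{Gaussian bounded}, or a GB-set, if $w(T):=\E\sup_{t\in T}X_t<\infty$.
Expectations of suprema over $T$ are always understood as suprema over finite
subsets of $T$. Since the work of Dudley and Sudakov \cite{Dud67,Sud71}, the
modulus of continuity
\[
\theta(X,\delta):=\sup\{|X_s-X_t|:s,t\in T,\ \|s-t\|\le\delta\}
\]
of a separable modification has been studied through $N(T,\eps)$, the least
number of closed $\eps$-balls centered in $T$ that cover $T$.

A third measure of the size of $T$ is the Gaussian Wills functional
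\cite{Tsi85,Vit96,Mou25}
\[
W(T):=\E\exp\Bigl(\sup_{t\in T}\bigl[\sqrt{2\pi}\,X_t-\pi\|t\|^2\bigr]\Bigr).
\]
For a compact convex GB-set $K$ one has $W(rK)=\sum_jV_j(K)r^j$, where the $V_j$
are the intrinsic volumes. This series is the Steiner entire function of
\cite{DGZ25}. To keep powers of $2\pi$ out of the formulas, we write
\[
\cW(T):=W\bigl(T/\sqrt{2\pi}\bigr),\qquad F_T(r):=\log\cW(rT).
\]

\subsection{From the order to the type}

Dospolova, Germanskov and Zaporozhets \cite[Theorem~A]{DGZ26} showed that, for
an infinite compact GB-set, the growth exponent $\rho$ of $F_T$, the growth
exponent $\eta$ of $\log N(T,\eps)$, and the critical H\"older exponent $\alpha$
of $X$ are tied by
\begin{equation}\label{eq:exponents}
\eta=\frac{2\rho}{2-\rho},\qquad \alpha=1-\frac\eta2=\frac{2-2\rho}{2-\rho}.
\end{equation}
After the order of an entire function one asks for its type, and after the
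H\"older exponent of a process one asks for the constant in its modulus of
continuity. This paper is about the relations between these finer quantities.

From now on $\rho\in(0,1)$ is a free parameter, and $\eta,\alpha$ are defined
by~\eqref{eq:exponents}. The \emph{Wills type}, the \emph{entropy constant} and
the \emph{L\'evy constant} of a compact GB-set $T$ are
\[
\sigma:=\limsup_{r\to\infty}\frac{F_T(r)}{r^\rho},\qquad
E:=\limsup_{\eps\to0}\eps^{\eta}\log N(T,\eps),\qquad
L:=\limsup_{\delta\to0}\frac{\theta(X,\delta)}{\delta^\alpha}.
\]
They take values in $[0,\infty]$, and $L$ is almost surely constant
(Lemma~\ref{lem:as}). For a convex set, $(2\pi)^{\rho/2}\sigma$ is the type of
the Steiner entire function with respect to the order $\rho$.

\subsection{Main results}

With $\mathrm B$ denoting the beta function, put
\begin{gather*}
c_\rho:=\frac{\alpha^{1-\rho}}{2-\rho},\qquad
A_\rho:=\frac{\bigl(\Gamma(1+\alpha)\Gamma(2-\alpha)\bigr)^{1-\rho/2}}{2^\rho\rho},\\
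A^{\mathrm{cvx}}_\rho:=4^{-\rho}\,
\mathrm B\Bigl(\frac\rho2,\frac{3-\rho}2\Bigr)\,c_\rho .
\end{gather*}

\begin{theoremA}
Let $0<\rho<1$ and let $T\subset H$ be a compact GB-set. Then
\begin{gather}
\tfrac12c_\rho L^{2-\rho}\le\sigma\le A_\rho L^{2-\rho},\label{eq:A1}\\
2^{1-\rho}c_\rho E^{1-\rho/2}\le\sigma\le
\frac{(\eta E)^{1-\rho/2}}{\rho(1-\rho)}.\label{eq:A2}
\end{gather}
If $T$ is convex, then
\begin{equation}\label{eq:A3}
\sigma\le A^{\mathrm{cvx}}_\rho L^{2-\rho}.
\end{equation}
For every $\rho$, each of these inequalities other than the upper bound
in~\eqref{eq:A1} is an equality for some compact GB-set in $\ell^2$ with
$0<\sigma<\infty$. For~\eqref{eq:A3} this set is convex.
\end{theoremA}

Thus $\sigma$, $E$ and $L$ are finite together, and varying $\rho$ gives
back~\eqref{eq:exponents}. Unlike the exponents, the constants do not determine
one another. For example, at $\rho=2/3$ the numbers $\frac12c_\rho$,
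$A_\rho^{\mathrm{cvx}}$ and $A_\rho$ are approximately $0.30$, $0.66$ and
$0.80$, and the first two are both values of $\sigma/L^{2-\rho}$.

We have not found the best upper constant in~\eqref{eq:A1} for nonconvex sets.
It lies between $A_\rho^{\mathrm{cvx}}$ and $A_\rho$, and the ratio of these two
numbers tends to $1$ both as $\rho\to0$ and as $\rho\to1$.

The sharp comparisons of $\sigma$ with $L$ come from two inequalities that hold
at every scale. They concern the expected modulus and its penalized version,
\begin{align*}
\omega_T(\delta)&:=\E\sup\{X_s-X_t:s,t\in T,\ \|s-t\|\le\delta\},\\
G_T(r)&:=\E\sup_{s,t\in T}\Bigl[r(X_s-X_t)-\frac{r^2}{2}\|s-t\|^2\Bigr].
\end{align*}
The first inequality passes from the Wills functional to the modulus without
using entropy.

\begin{theoremB}
For every compact GB-set $T$ and all $r,\delta>0$,
\[
G_T(r)\le2F_T(r),\qquad\text{and hence}\qquad
\omega_T(\delta)\le\frac{2F_T(r)}{r}+\frac{r\delta^2}{2}.
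\]
\end{theoremB}

The second is a converse for convex sets.

\begin{theoremC}
For every compact convex GB-set $K$ and every $r>0$,
\[
F_K(r)\le\int_0^\infty G_K\Bigl(\frac{ru}{2}\Bigr)\,\nu(du),
\qquad \nu(du):=\frac{2\,du}{u(1+4u^2)^{3/2}}.
\]
\end{theoremC}

As $\rho\to1$, both constants in~\eqref{eq:A1} tend to $1/2$. At order one,
where \eqref{eq:exponents} says only that the paths are not H\"older, we obtain
an identity.

\begin{corollary}\label{cor:boundary}
For every compact GB-set $T$ and every $\kappa\ge0$, almost surely,
\[
\limsup_{\delta\to0}\,\theta(X,\delta)\,(\log\delta^{-2})^{\kappa}
=2\limsup_{r\to\infty}\frac{F_T(r)}{r}\,(\log r)^{\kappa}.
\]
\end{corollary}

\subsection{Relation to earlier work and organization of the paper}

The closest results are those of \cite{DGZ26} and Mourtada's theorem
\cite[Theorem~4.2]{Mou25}. The latter describes $\log W$, up to universal
factors, by covering numbers and local Gaussian widths; see \cite{Mou26} for
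consequences for intrinsic volumes and small ball probabilities. Together with
Dudley's bound, the estimates of either \cite{DGZ26} or \cite{Mou25} already
imply that $\sigma$, $E$ and $L$ are finite together. The point of Theorem~A is
the values of the constants and their optimality. For convex sets, the case
$\kappa=0$ of Corollary~\ref{cor:boundary} corresponds to the description of the
It\^o--Nisio oscillation by intrinsic volumes \cite{Vit01,DGZ25}.

Several ingredients come from earlier work. Penalized widths such as $G_T$, and
their comparison with local widths by peeling, appear in \cite{Cha14,Mou25,PZ26}.
The lower bound in~\eqref{eq:A2} is the simplex argument of \cite{DGZ26} with its
constant retained. Mourtada \cite[Section~5.2]{Mou25} bounds $\log W$ on sums and
differences of sets and discusses its subadditivity. We need subadditivity with
constant one for two arbitrary sets, and prove it by Gaussian interpolation in
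the manner of Kahane \cite{Kah86}. The symmetrization in the proof of Theorem~C
is the log-concavity of $W$ from \cite{AHY21}. We also use Brenier's map and
F\"ollmer's process. The integral in Proposition~\ref{prop:entropy} resembles the
integrated information that bounds Gaussian widths in \cite{Zad26,KC26}.

Section~\ref{sec:prelim} gathers the tools, and Section~\ref{sec:main} proves the
inequalities of Theorems A, B and~C. Corollary~\ref{cor:boundary} is proved in
Appendix~\ref{app:cor}. The extremal sets are constructed in
Appendix~\ref{app:examples}.

\section{Preliminaries}\label{sec:prelim}

All sets are nonempty. We write $Z$ for a standard Gaussian vector in $\R^n$ and
$\varphi_n$ for its density. Matrices carry the Hilbert--Schmidt norm and inner
product. The expected maximum of $N$ independent standard Gaussian variables is
denoted by $\mu_N$; recall that $\mu_N\sim\sqrt{2\log N}$.

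\subsection{The Gaussian Wills functional}

In our normalization,
\[
\cW(T)=\E\exp\Bigl(\sup_{t\in T}\bigl[X_t-\|t\|^2/2\bigr]\Bigr).
\]
This functional is monotone, invariant under isometries and subadditive over
unions, and $1\le\cW(T)\le e^{w(T)}$; see \cite[Section~2]{DGZ26}. By
independence, it is multiplicative over sums of sets lying in orthogonal
subspaces. For bounded $T\subset\R^n$,
\begin{equation}\label{eq:integral}
\cW(T)=(2\pi)^{-n/2}\int_{\R^n}e^{-\dist^2(y,T)/2}\,dy.
\end{equation}

\begin{proposition}[Mourtada {\cite[Theorem~4.1]{Mou25}}]\label{prop:comparison}
If $B$ is the image of $A$ under a $1$-Lipschitz map, then $\cW(B)\le\cW(A)$.
\end{proposition}

In particular, $F_T$ is nondecreasing. If $T$ contains $N$ points at mutual
distances at least $\eps$, these can be contracted onto $N$ orthogonal vectors of
length $\eps/\sqrt2$. Jensen's inequality then gives
\begin{equation}\label{eq:simplex}
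F_T(r)\ge\frac{r\eps\mu_N}{\sqrt2}-\frac{r^2\eps^2}{4}.
\end{equation}

Now let $T\subset\R^n$ be finite. Let $\tau(y)$ be the point of $T$ nearest to
$y$, which is unique for almost every $y$, and let $Y$ be a random vector with
density
\begin{equation}\label{eq:density}
f(y):=\varphi_n(y-\tau(y))/\cW(T).
\end{equation}
For any map $v\colon T\to\R^n$, the function
$\max_{t}\varphi_n(y-t-\lambda v(t))$ is locally Lipschitz in $\lambda$, with a
constant integrable in $y$. So \eqref{eq:integral} can be differentiated under
the integral sign:
\begin{equation}\label{eq:variation}
\frac{d}{d\lambda}\Big|_{\lambda=0}\log\cW\bigl(\{t+\lambda v(t):t\in T\}\bigr)
=\E\la Y-\tau(Y),v(\tau(Y))\ra .
\end{equation}
Consequently $F_T$ is locally Lipschitz and differentiable on $(0,\infty)$, with
\begin{equation}\label{eq:derivative}
F_T'(1)=\E\la Y-\tau(Y),\tau(Y)\ra,\qquad rF_T'(r)=F_{rT}'(1).
\end{equation}

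\subsection{The expected modulus of continuity}

Let $T$ be a compact GB-set. Clearly $\omega_T\le2w(T)$ and
$0\le G_T(r)\le2rw(T)$. We use Gaussian concentration in the following form
\cite{Lif95}: if $M$ is the almost surely finite supremum of countably many
centered jointly Gaussian variables with variances at most $\delta^2$, then
$\mathbb P(|M-\E M|>\delta x)\le2e^{-x^2/2}$.

\begin{lemma}\label{lem:as}
Let $\Theta(\delta)=\delta^\alpha$, or $\Theta(\delta)=(\log\delta^{-2})^{-\kappa}$
with $\kappa\ge0$. Then, almost surely,
\[
\limsup_{\delta\to0}\frac{\theta(X,\delta)}{\Theta(\delta)}
=\limsup_{\delta\to0}\frac{\omega_T(\delta)}{\Theta(\delta)}.
\]
\end{lemma}

\begin{proof}
Let $\theta_*$ be the modulus of $X$ on a countable dense separability set. For
$\delta<\delta'$ we have
$\theta_*(\delta)\le\theta(X,\delta)\le\theta_*(\delta')$ and
$\E\theta_*(\delta)\le\omega_T(\delta)\le\E\theta_*(\delta')$. By concentration
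and the Borel--Cantelli lemma, almost surely, for all large integers $j$,
\[
|\theta_*(1/j)-\E\theta_*(1/j)|\le2\sqrt{\log j}/j=o(\Theta(1/j)).
\]
Since $\Theta(1/(j+1))\sim\Theta(1/j)$, the claim follows by monotonicity.
\end{proof}

Maximization in $\delta$ shows that, for all $\ell,r,\delta>0$,
\begin{equation}\label{eq:legendre}
r\ell\delta^\alpha-\frac{r^2\delta^2}{2}\le c_\rho\ell^{2-\rho}r^\rho,
\qquad\text{with equality if } r=\alpha\ell\delta^{\alpha-2}.
\end{equation}

\begin{lemma}\label{lem:peeling}
For every $\gamma\in(0,1)$ there is $C_\gamma<\infty$ such that, for all $r>0$,
\begin{equation}\label{eq:peeling}
\sup_{\delta>0}\Bigl[r\omega_T(\delta)-\frac{r^2\delta^2}2\Bigr]\le G_T(r)\le
\sup_{\delta>0}\Bigl[r\omega_T(\delta)-(1-\gamma)\frac{r^2\delta^2}2\Bigr]+C_\gamma .
\end{equation}
Consequently,
\begin{equation}\label{eq:Gtype}
\limsup_{r\to\infty}G_T(r)/r^\rho=c_\rho L^{2-\rho}.
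\end{equation}
\end{lemma}

\begin{proof}
The left inequality is immediate. For the right one we may take $T$ finite. For
integers $j\ge1$ put $M_j=r\theta(X,j/r)$. A pair with $j-1\le r\|s-t\|\le j$
contributes to the supremum in $G_T(r)$ at most
\[
M_j-\frac{(j-1)^2}{2}\le
\Bigl[r\omega_T(j/r)-(1-\gamma)\frac{j^2}2\Bigr]
+\Bigl(M_j-\E M_j+j-\frac{\gamma j^2}{2}\Bigr)_+ .
\]
Since $\mathbb P(M_j-\E M_j>jx)\le2e^{-x^2/2}$, the sum over $j$ of the
expectations of the last term is bounded in terms of $\gamma$ only. This
proves~\eqref{eq:peeling}.

If $0<\ell<L$, then $\omega_T(\delta_j)\ge\ell\delta_j^\alpha$ along some
sequence $\delta_j\to0$, by Lemma~\ref{lem:as}. The equality case
of~\eqref{eq:legendre} gives $G_T(r_j)\ge c_\rho\ell^{2-\rho}r_j^\rho$ with
$r_j\to\infty$. If $\ell>L$, then $\omega_T(\delta)\le\ell\delta^\alpha$ for
$\delta$ below some $\delta_0$. For large $r$ the values $\delta\ge\delta_0$ make
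the bracket on the right of~\eqref{eq:peeling} negative. So \eqref{eq:legendre}
gives $G_T(r)\le(1-\gamma)^{\rho-1}c_\rho\ell^{2-\rho}r^\rho+C_\gamma$. Letting
$\ell\to L$ and $\gamma\to0$ proves~\eqref{eq:Gtype}.
\end{proof}

\subsection{The heat semigroup and Brenier's map}

Let $B$ be a standard Brownian motion in $\R^n$ and $P_sg(x)=\E g(x+B_s)$. For
$g\colon\R^n\to\R^n$ with $\E\|g(B_1)\|^2<\infty$ and $s<1$, let $D_sg$ be the
Jacobian matrix of $P_{1-s}g$ at $B_s$. It\^o's formula gives
$g(B_1)=\E g(B_1)+\int_0^1D_sg\,dB_s$. Hence, for two such maps,
\begin{equation}\label{eq:covariance}
\E\la g(B_1),h(B_1)\ra=\la\E g(B_1),\E h(B_1)\ra+\int_0^1\E\la D_sg,D_sh\ra\,ds .
\end{equation}

\begin{theorem}[Brenier \cite{Bre91}, McCann \cite{McC97}]\label{thm:brenier}
Let $f$ be a probability density on $\R^n$ with finite second moment. There is a
convex function $\chi\colon\R^n\to\R$ such that $\nabla\chi(Z)$ has density $f$
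and
\[
\varphi_n(z)=f(\nabla\chi(z))\det\nabla^2\chi(z)\quad\text{for almost every }z.
\]
Here $\nabla^2\chi$ is the density of the absolutely continuous part of the
distributional Hessian of $\chi$.
\end{theorem}

\section{Main results}\label{sec:main}

\subsection{From Wills growth to the modulus of continuity}

Increments of $X$ are indexed by $T-T$, so we need to bound the Wills functional
of a Minkowski sum. We start with the two summands in orthogonal spaces and rotate
one onto the other. Some distances grow during this motion, so
Proposition~\ref{prop:comparison} does not apply. However, each growing distance
is matched by a shrinking one that carries more weight.

\begin{lemma}\label{lem:sum}
For all $A,B\subset H$ we have $\cW(A+B)\le\cW(A)\cW(B)$.
\end{lemma}

\begin{proof}
We may assume that $A$ and $B$ are finite. Let $X'$ be an independent copy
of~$X$. For $\lambda\in[0,1]$ and $i=(a,b)\in A\times B$ put
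\[
Y_i:=\Bigl(X_a-\frac{\|a\|^2}{2}\Bigr)
+\Bigl(\lambda X_b+\sqrt{1-\lambda^2}\,X'_b-\frac{\|b\|^2}{2}\Bigr)
-\lambda\la a,b\ra .
\]
For $j=(a',b')$, the covariance of $Y_i$ and $Y_j$ is
\[
C_{ij}=\la a,a'\ra+\la b,b'\ra+\lambda\bigl(\la a,b'\ra+\la a',b\ra\bigr),
\]
and $\E Y_i=-C_{ii}/2$. The quantity $\E\exp\max_iY_i$ equals $\cW(A)\cW(B)$ at
$\lambda=0$ and $\cW(A+B)$ at $\lambda=1$.

Fix $p>1$ and set $\Psi(y)=(\sum_ie^{py_i})^{1/p}$ and
$q_i=e^{py_i}/\sum_je^{py_j}$. Then $\partial_i\Psi=\Psi q_i$ and
$\partial_{ij}\Psi=\Psi\,(pq_i\mathbf 1_{i=j}-(p-1)q_iq_j)$. Write
$\Delta=\la a-a',b-b'\ra$, so that
$\dot C_{ii}+\dot C_{jj}-2\dot C_{ij}=2\Delta$, the dot denoting $d/d\lambda$.
The Gaussian interpolation formula gives
\begin{align*}
\frac{d}{d\lambda}\E\Psi(Y)
&=\frac12\sum_{i,j}\dot C_{ij}\,\E\partial_{ij}\Psi(Y)
-\frac12\sum_i\dot C_{ii}\,\E\partial_i\Psi(Y)\\
&=\frac{p-1}{2}\,\E\Bigl[\Psi(Y)\sum_{a,b,a',b'}q_{ab}\,q_{a'b'}\,\Delta\Bigr].
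\end{align*}
The form of $Y$ shows that
$q_{ab}q_{a'b'}=q_{ab'}q_{a'b}\,e^{-p\lambda\Delta}$. Exchanging $b$ and $b'$
changes the sign of $\Delta$. Therefore
\[
2\sum_{a,b,a',b'}q_{ab}\,q_{a'b'}\,\Delta
=\sum_{a,b,a',b'}q_{ab'}\,q_{a'b}\,\Delta\,(e^{-p\lambda\Delta}-1)\le0 .
\]
So $\E\Psi(Y)$ is nonincreasing in $\lambda$. It remains to let $p\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem B]
By Jensen's inequality and Lemma~\ref{lem:sum},
\[
G_T(r)\le\log\cW(rT-rT)\le\log\cW(rT)+\log\cW(-rT)=2F_T(r).
\]
The bound on $\omega_T$ follows from the left inequality in~\eqref{eq:peeling}.
\end{proof}

\subsection{From the modulus of continuity to Wills growth: convex sets}

Define two functions on $\R$ by
\[
\Phi(x):=\max_{y>0}\Bigl[\log y+\frac12-\frac{(y-x)^2}{2}\Bigr],\qquad
\psi(x):=\frac{1-(1-x)_+^2}{2}.
\]
For $x\ge0$ they are the limits, per dimension, of $\log\cW$ and of the penalized
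width of a ball of radius $x\sqrt n$ in $\R^n$. The measure $\nu$ is chosen to
turn one into the other.

\begin{lemma}\label{lem:kernel}
For all real $x$ we have $\Phi(x)\le\int_0^\infty\psi(ux)\,\nu(du)$, with
equality for $x\ge0$.
\end{lemma}

\begin{proof}
Both sides vanish at $0$. The maximum defining $\Phi$ is attained at
$y=(x+\sqrt{x^2+4})/2$, so $\Phi'(x)=y-x=(\sqrt{x^2+4}-x)/2$. The derivative of
the right-hand side is
\[
\int_0^{u_0}\frac{2(1-ux)}{(1+4u^2)^{3/2}}\,du
=\frac{4u+x}{2\sqrt{1+4u^2}}\,\bigg|_{u=0}^{u_0},
\]
where $u_0=1/x$ for $x>0$ and $u_0=\infty$ for $x\le0$. In the first case this
equals $\Phi'(x)$. In the second it equals $1-x/2\le\Phi'(x)$. Integrate
from~$0$.
\end{proof}

For a general convex set we construct random symmetric matrices whose
eigenvalues take the place of the number $x$.

\begin{proof}[Proof of Theorem C]
Both $F_K$ and $G_K$ are suprema over finite subsets, and $K$ contains the convex
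hulls of these. So we may assume that $K$ is a polytope in $\R^n$. Put
$S=r(K-K)/2$. Since
\[
\dist^2\Bigl(\frac{y+y'}2,S\Bigr)\le\frac12\dist^2(y,rK)+\frac12\dist^2(y',-rK),
\]
the Pr\'ekopa--Leindler inequality and~\eqref{eq:integral} give
$F_K(r)\le\log\cW(S)$. Moreover,
\begin{equation}\label{eq:Gdist}
G_K\Bigl(\frac{ru}2\Bigr)=\E\max_{x\in uS}\Bigl[\la Z,x\ra-\frac{\|x\|^2}2\Bigr]
=\frac{n-\E\dist^2(Z,uS)}{2}.
\end{equation}

Apply Theorem~\ref{thm:brenier} to the density proportional to
$e^{-\dist^2(y,S)/2}$. Let $g(z)$ be the point of $S$ nearest to $\nabla\chi(z)$.
Let $M_s=D_s(\nabla\chi)$, and let $\Lambda_s$ be the symmetric part of $D_sg$.
We claim that
\begin{align}
\log\cW(S)&\le\int_0^1\E\tr\Phi(\Lambda_s)\,ds,\label{eq:step1}\\
G_K\Bigl(\frac{ru}2\Bigr)&\ge\int_0^1\E\tr\psi(u\Lambda_s)\,ds
\qquad\text{for every }u>0.\label{eq:step2}
\end{align}
The theorem follows by integrating~\eqref{eq:step2} against $\nu$ and applying
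Lemma~\ref{lem:kernel} to each eigenvalue. Fubini's theorem applies because
$|\psi(x)|\le|x|+x^2$, $\int(u+u^2)\,\nu(du)<\infty$ and
$\int_0^1\E\|\Lambda_s\|^2ds<\infty$.

\emph{Proof of~\eqref{eq:step1}.} Take logarithms in the equation of
Theorem~\ref{thm:brenier}, put $z=B_1$, and take expectations:
\[
\log\cW(S)=\E\log\det\nabla^2\chi(B_1)+\frac n2
-\frac12\E\|\nabla\chi(B_1)-g(B_1)\|^2 .
\]
The logarithm of the determinant is integrable because the other terms are. The
singular part of the Hessian of a convex function is positive semidefinite, so
$M_s\succeq\E[\nabla^2\chi(B_1)\mid B_s]\succ0$. Since $\log\det$ is increasing
and concave,
\[
\E\log\det\nabla^2\chi(B_1)\le\E\log\det M_s\qquad\text{for every }s<1 .
\]
By~\eqref{eq:covariance} and the symmetry of $M_s$,
\[
\E\|\nabla\chi(B_1)-g(B_1)\|^2\ge\int_0^1\E\|M_s-D_sg\|^2ds
\ge\int_0^1\E\|M_s-\Lambda_s\|^2ds .
\]
Hence
\[
\log\cW(S)\le\int_0^1\E\Bigl[\log\det M_s+\frac n2
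-\frac12\|M_s-\Lambda_s\|^2\Bigr]ds .
\]
Choose an orthonormal basis in which $\Lambda_s$ is diagonal, with entries $x_i$,
and let $y_i>0$ be the diagonal entries of $M_s$ in this basis. Hadamard's
inequality gives $\det M_s\le\prod_iy_i$, and
$\|M_s-\Lambda_s\|^2\ge\sum_i(y_i-x_i)^2$. So the bracket is at most
$\sum_i\Phi(x_i)$, which proves~\eqref{eq:step1}.

\emph{Proof of~\eqref{eq:step2}.} Let $\Pi$ be the metric projection onto $uS$
and $V(z)=z-\Pi(z)$. The map $V$ is odd, so $\E V(B_1)=0$. It is the gradient of
the convex function $\frac12\dist^2(\cdot,uS)$, so $D_sV$ is symmetric and
positive semidefinite. Since $ug(z)\in uS$, we have
$\la V(z),ug(z)-\Pi(z)\ra\le0$, that is,
\[
\|V(z)\|^2\le\la V(z),z-ug(z)\ra .
\]
Using~\eqref{eq:covariance}, the positivity of $D_sV$ and the Cauchy--Schwarz
inequality, we get
\begin{align*}
\E\|V(B_1)\|^2&\le\int_0^1\E\la D_sV,I-u\Lambda_s\ra\,ds
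\le\int_0^1\E\la D_sV,(I-u\Lambda_s)_+\ra\,ds\\
&\le\bigl(\E\|V(B_1)\|^2\bigr)^{1/2}
\Bigl(\int_0^1\E\|(I-u\Lambda_s)_+\|^2ds\Bigr)^{1/2}.
\end{align*}
Thus $\E\dist^2(Z,uS)\le\int_0^1\E\tr(I-u\Lambda_s)_+^2\,ds$. By~\eqref{eq:Gdist},
this is~\eqref{eq:step2}.
\end{proof}

\subsection{From the modulus of continuity to Wills growth: general sets}

Without convexity the map $V$ need not be monotone. We produce close pairs with
large increments in another way, by reflecting a Brownian motion. Put
\[
\Omega_T(\delta):=\inf_{u>0}\Bigl[\frac{G_T(u)}{u}+\frac{u\delta^2}{2}\Bigr].
\]
This quantity is nondecreasing in $T$ and in $\delta$. It satisfies
$\Omega_T\le2w(T)$ and $\Omega_{rT}(r\delta)=r\Omega_T(\delta)$.

\begin{proposition}\label{prop:reflection}
Let $T_0$ be a finite subset of a compact GB-set $T$, let $r,\delta_0>0$, and
suppose that $p:=rF_{T_0}'(r)>0$. Then
\[
1\le\int_0^{\delta_0}\frac{16r^4\delta\,\Omega_T(\delta)^2}{(4p+r^2\delta^2)^3}\,d\delta
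+\frac{16\,w(T)^2}{r^2\delta_0^4}.
\]
\end{proposition}

\begin{proof}
The last term bounds the same integral over $(\delta_0,\infty)$. By monotonicity
and scaling, it is therefore enough to show that
\begin{equation}\label{eq:reflection}
1\le\int_0^\infty\frac{16\delta\,\Omega_T(\delta)^2}{(4p+\delta^2)^3}\,d\delta
\end{equation}
when $T\subset\R^n$ is finite and $p=F_T'(1)>0$.

Let $h(y)=\max_{t\in T}[\la y,t\ra-\|t\|^2/2]$, so that $\nabla h=\tau$ almost
everywhere, and put $f_s=P_{1-s}e^h$. The vector field
$\nabla\log f_s=P_{1-s}(\tau e^h)/f_s$ is uniformly bounded, and smooth for
$s<1$. Hence the equation
\[
dY_s=v_s\,ds+dB_s,\qquad v_s:=\nabla\log f_s(Y_s),\qquad Y_0=0,
\]
has a unique strong solution on $[0,1]$. This is F\"ollmer's process
\cite{Fol85,Leh13}. By Girsanov's theorem, its law has density
$e^{h(y_1)}/\cW(T)$ with respect to Wiener measure on paths $(y_s)$. So $Y_1$ has
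the density~\eqref{eq:density}, and $v_s$ is the martingale with terminal value
$v_1:=\tau(Y_1)\in T$. By It\^o's formula, $dv_s=Q_s\,dB_s$ with
$Q_s=\nabla^2\log f_s(Y_s)$.

Put $m(s)=\E\tr Q_s$ and $d(s)=\E\|v_1-v_s\|^2$. The function $d$ is continuous
and nonincreasing, and $d(1)=0$. We have
$\tr Q_s=(\Delta f_s/f_s)(Y_s)-\|v_s\|^2$ and
\[
\E\frac{\Delta f_s}{f_s}(Y_s)=\frac{P_s\Delta f_s(0)}{\cW(T)}
=\frac{\Delta P_1e^h(0)}{\cW(T)}
=\frac{\E\bigl[\la Z,\tau(Z)\ra e^{h(Z)}\bigr]}{\cW(T)}=\E\la Y_1,v_1\ra .
\]
By~\eqref{eq:derivative}, the right-hand side is $p+\E\|v_1\|^2$. Therefore
\begin{equation}\label{eq:m}
m(s)=p+d(s).
\end{equation}

Fix $s<1$. Let $B'$ agree with $B$ up to time $s$ and have the opposite
increments afterwards. Let $v_1'\in T$ be obtained from $B'$ as $v_1$ is from
$B$. Both $v_1$ and $v_1'$ are at $L^2$-distance $\sqrt{d(s)}$ from $v_s$, so
$\E\|v_1-v_1'\|^2\le4d(s)$. Put
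\[
a(s):=\Bigl(\int_s^1m(x)^2dx\Bigr)^{1/2},\qquad
Z_s:=\frac1{a(s)}\int_s^1m(x)\,dB_x .
\]
The vector $Z_s$ is standard Gaussian and changes sign when $B$ is replaced
by~$B'$. By It\^o's isometry, $\E\la Z_s,v_1\ra=a(s)$ and
$\E\la Z_s,v_1'\ra=-a(s)$. Realize $X_t$ as $\la Z_s,t\ra$ and test the supremum
in $G_T$ at the pair $(v_1,v_1')$. This gives $G_T(u)\ge2ua(s)-2u^2d(s)$ for all
$u>0$. Hence $2a(s)\le\Omega_T(\delta)$ whenever $4d(s)\le\delta^2$. Such $s$
form an interval ending at~$1$, so
\[
\int_{\{s:\,4d(s)\le\delta^2\}}m(s)^2ds\le\frac{\Omega_T(\delta)^2}{4}.
\]
Multiply this by $64\delta(4p+\delta^2)^{-3}$ and integrate over $\delta>0$.
By~\eqref{eq:m},
\[
\int_{2\sqrt{d(s)}}^\infty\frac{64\delta\,d\delta}{(4p+\delta^2)^3}=\frac1{m(s)^2},
\]
so the left-hand side becomes $1$. This is~\eqref{eq:reflection}.
\end{proof}

\subsection{From metric entropy to Wills growth}

\begin{proposition}\label{prop:entropy}
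For every compact $T\subset H$ and every $r>0$,
\[
F_T(r)\le r\int_r^\infty
\inf_{\eps>0}\Bigl[\log N(T,\eps)+\frac{s^2\eps^2}{2}\Bigr]\frac{ds}{s^2}.
\]
\end{proposition}

\begin{proof}
Let $T_0\subset T$ be finite. We claim that, for all $s,\eps>0$,
\begin{equation}\label{eq:ode}
F_{T_0}(s)-sF_{T_0}'(s)\le\log N(T,\eps)+s^2\eps^2/2 .
\end{equation}
The left-hand side is $-s^2(F_{T_0}(s)/s)'$, and $F_{T_0}\le\log|T_0|$. So the
proposition follows by integrating over $(r,\infty)$ and taking the supremum
over~$T_0$.

By scaling, let $s=1$. Place $T_0$ and the $N=N(T,\eps)$ centers of an
$\eps$-cover of $T$ in some $\R^n$. For $t\in T_0$ let $\zeta(t)$ be a nearest
center. Adding the inequalities $\|t-\zeta(t)\|^2\le\|t-\zeta(t')\|^2$ and
$\|t'-\zeta(t')\|^2\le\|t'-\zeta(t)\|^2$ gives
$\la t-t',\zeta(t)-\zeta(t')\ra\ge0$. So for $\lambda\ge0$ the map
$t\mapsto t+\lambda\zeta(t)$ does not decrease distances. Let $Y$ and $f$ be as
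in~\eqref{eq:density} for $T_0$, and abbreviate $\tau=\tau(Y)$ and
$\zeta=\zeta(\tau(Y))$. Proposition~\ref{prop:comparison}
and~\eqref{eq:variation} give $\E\la Y-\tau,\zeta\ra\ge0$.

Let $q$ be the average of the $N$ translates of $\varphi_n$ by the centers. Then
$q(Y)\ge\varphi_n(Y-\zeta)/N$. Since relative entropy is nonnegative,
\begin{align*}
0\le\E\log\frac{f(Y)}{q(Y)}
&\le\log N-F_{T_0}(1)+\frac12\E\bigl(\|Y-\zeta\|^2-\|Y-\tau\|^2\bigr)\\
&=\log N-F_{T_0}(1)+\E\la Y-\tau,\tau-\zeta\ra+\frac12\E\|\tau-\zeta\|^2\\
&\le\log N-F_{T_0}(1)+F_{T_0}'(1)+\frac{\eps^2}{2}.
\end{align*}
This is~\eqref{eq:ode}.
\end{proof}

\subsection{Relations between the constants}

\begin{proof}[Proof of Theorem A]
\emph{The lower bound in~\eqref{eq:A1}} follows from Theorem~B
and~\eqref{eq:Gtype}.

\emph{The upper bound in~\eqref{eq:A1}.} Let $L<\ell<\infty$.
By~\eqref{eq:Gtype}, $G_T(u)\le c_\rho\ell^{2-\rho}u^\rho$ for large $u$. Taking
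$u=\alpha\ell\delta^{\alpha-2}$ and using~\eqref{eq:legendre}, we find
$\delta_0>0$ such that $\Omega_T(\delta)\le\ell\delta^\alpha$ for
$\delta\le\delta_0$. The substitution $x=r^2\delta^2/(4p)$ gives
\begin{equation}\label{eq:beta}
\int_0^\infty\frac{16r^4\delta^{1+2\alpha}}{(4p+r^2\delta^2)^3}\,d\delta
=\Gamma(1+\alpha)\Gamma(2-\alpha)\,(r/2)^{2-2\alpha}p^{\alpha-2}.
\end{equation}
Since $1/(2-\alpha)=1-\rho/2$, Proposition~\ref{prop:reflection} yields
\[
rF_{T_0}'(r)\le(1+o(1))\,\rho A_\rho\ell^{2-\rho}r^\rho\qquad(r\to\infty),
\]
uniformly over finite $T_0\subset T$. Divide by $r$ and integrate from a large
fixed $r_0$, using $F_{T_0}(r_0)\le r_0w(T)$. Taking the supremum over $T_0$, we
get $\sigma\le A_\rho\ell^{2-\rho}$.

\emph{The bound~\eqref{eq:A3}.} We may assume that $L<\infty$. Then
$G_T(x)/x^\rho$ is bounded on $(0,\infty)$, by~\eqref{eq:Gtype} and
$G_T(x)\le2xw(T)$. The substitution $x=4u^2$ gives
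\begin{equation}\label{eq:mellin}
\int_0^\infty u^\rho\,\nu(du)=2^{-\rho}\,\mathrm B\Bigl(\frac\rho2,\frac{3-\rho}2\Bigr).
\end{equation}
Divide the inequality of Theorem~C by $r^\rho$. The reverse Fatou lemma,
\eqref{eq:Gtype} and~\eqref{eq:mellin} give~\eqref{eq:A3}.

\emph{The lower bound in~\eqref{eq:A2}.} Let $0<\ell<2\sqrt E$. A maximal
$\eps$-separated subset of $T$ has at least $N=N(T,\eps)$ points. Along some
sequence $\eps\to0$ we have $\sqrt2\,\eps\mu_N\ge\ell\eps^\alpha$, and then
\eqref{eq:simplex} gives $2F_T(r)\ge r\ell\eps^\alpha-r^2\eps^2/2$ for all $r$.
By the equality case of~\eqref{eq:legendre},
$\sigma\ge\frac12c_\rho\ell^{2-\rho}$. Now let $\ell\to2\sqrt E$.

\emph{The upper bound in~\eqref{eq:A2}.} Let $E<E'<\infty$. In
Proposition~\ref{prop:entropy} take $\eps^{\eta+2}=\eta E'/s^2$. For large $s$ the
bracket is at most
\[
\Bigl(\frac1\eta+\frac12\Bigr)s^2\eps^2=\frac{(\eta E')^{1-\rho/2}}{\rho}\,s^\rho .
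\]
It remains to note that $r\int_r^\infty s^{\rho-2}ds=r^\rho/(1-\rho)$.

The cases of equality are Examples~\ref{ex:union}, \ref{ex:balls}
and~\ref{ex:product}.
\end{proof}

\appendix

\section{Proof of the Corollary}\label{app:cor}

Write the asserted identity as $a=2b$. By Lemma~\ref{lem:as}, $a$ may be computed
with $\omega_T$ in place of $\theta$. Theorem~B with
$r=\delta^{-2}(\log\delta^{-2})^{-\kappa-1}$ gives $a\le2b$, because
$\log r\sim\log\delta^{-2}$.

For the converse we may assume that $w(T)>0$ and $a<\ell<\infty$.
Apply~\eqref{eq:peeling} to $G_T(u)$ with $\gamma=1/2$. The bracket on the right
is negative when $\delta^2>8w(T)/u$. So, for large $u$,
\[
G_T(u)\le u\,\omega_T\bigl(\sqrt{8w(T)/u}\,\bigr)+C_{1/2}\le\ell u(\log u)^{-\kappa}.
\]
Put $\delta_r^2=(\log r)/r$. The choice $u=r(\log r)^{-\kappa-2}$ shows that
$\Omega_T(\delta_r)\le(\ell+o(1))(\log r)^{-\kappa}$. Now use
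Proposition~\ref{prop:reflection} with $\delta_0=\delta_r$, the monotonicity of
$\Omega_T$, and formula~\eqref{eq:beta}, which also holds for $\alpha=0$:
\[
1\le\frac{r^2\,\Omega_T(\delta_r)^2}{4p^2}+\frac{16\,w(T)^2}{(\log r)^2}.
\]
Thus $F_{T_0}'(r)\le(\ell/2+o(1))(\log r)^{-\kappa}$, uniformly over finite
$T_0\subset T$. Since $\int_2^r(\log s)^{-\kappa}ds\sim r(\log r)^{-\kappa}$,
integration gives $b\le\ell/2$. Hence $2b\le a$.\qed

\section{Examples}\label{app:examples}

Below, $(e_{k,i})$ is an orthonormal family in $\ell^2$ and $k$ runs over the
positive integers.

\begin{example}[A union of simplices]\label{ex:union}
Let $\delta_k=2^{-k}$, $N_k=\lfloor\exp(\delta_k^{-\eta})\rfloor$, and
\[
S_k=\Bigl\{\delta_ke_{k,0}+\frac{\delta_k}{\sqrt2}\,e_{k,i}:1\le i\le N_k\Bigr\},
\qquad R_j=\{0\}\cup\bigcup_{k>j}S_k,\qquad T=R_0 .
\]
We have $w(R_j)\le\sum_{k>j}\E\max_{t\in S_k}|X_t|\le C2^{-j\alpha}$, with $C$
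depending only on $\rho$. So $T$ is a compact GB-set. Each point of $S_k$ is at
distance at least $\delta_k$ from all other points of $T$. Hence
$N(T,\eps)\ge N_k$ for $\eps<\delta_k$, and $E\ge1$. Also
$\omega_T(\delta_k)\ge\sqrt2\,\delta_k\mu_{N_k}\sim2\delta_k^\alpha$, so $L\ge2$.

To bound $\sigma$, translate $S_k$ by $-\delta_ke_{k,0}$. Bounding a maximum by
an $\ell^p$-norm and using Jensen's inequality, we get, for every $p\ge1$,
\[
F_{S_k}(r)\le\frac{\delta_k^{-\eta}}{p}+\frac{(p-1)r^2\delta_k^2}{4}.
\]
Put $r_k=2\delta_k^{-1-\eta/2}$ and $s=\min(r,r_k)$, and take $p=r_k/s$. The
right-hand side becomes $s\delta_k^\alpha-s^2\delta_k^2/4$.
By~\eqref{eq:legendre} with $\ell=2$, this is at most $2^{1-\rho}c_\rho r^\rho$.
For $r>1$ and $j=\lceil\alpha^{-1}\log_2r\rceil$, subadditivity over unions gives
\[
\cW(rT)\le\sum_{k\le j}\cW(rS_k)+e^{rw(R_j)}
\le j\exp\bigl(2^{1-\rho}c_\rho r^\rho\bigr)+e^{C}.
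\]
Thus $\sigma\le2^{1-\rho}c_\rho$, and the lower bounds in~\eqref{eq:A1}
and~\eqref{eq:A2} are both equalities.
\end{example}

In the next two examples $x_k=k^{-2/\rho}$. For $\phi=\psi$ or $\phi=\Phi$, a
Riemann sum in the variable $kr^{-\rho/2}$ gives
\begin{equation}\label{eq:riemann}
\lim_{r\to\infty}r^{-\rho}\sum_k2k\,\phi(rx_k)
=\rho\int_0^\infty\phi(x)x^{-\rho-1}dx=:J(\phi).
\end{equation}
The same holds when the sum is restricted to $rx_k\in[1/R,R]$ and the integral to
$[1/R,R]$. In this restricted range, $k\to\infty$ uniformly as $r\to\infty$.
Integration by parts, Lemma~\ref{lem:kernel} and~\eqref{eq:mellin} show that
\[
J(\psi)=\frac1{(1-\rho)(2-\rho)},\qquad
J(\Phi)=2^{-\rho}\,\mathrm B\Bigl(\frac\rho2,\frac{3-\rho}2\Bigr)J(\psi).
\]

\begin{example}[A product of balls]\label{ex:balls}
Let $K_k$ be the centered ball of radius $x_k\sqrt n$ in $\R^n$, where $n=2k$.
Let $K=\prod_kK_k$, in the orthogonal sum of these spaces. Since
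$\sum_kkx_k<\infty$, this is a compact convex GB-set.

We have $K-K=2K$, and the function $y\mapsto y-(\sqrt y-b)_+^2$ is concave on
$[0,\infty)$ for $b\ge0$. So \eqref{eq:Gdist} and Jensen's inequality give
\[
G_K(r)=\sum_kG_{K_k}(r)\le\sum_k2k\,\psi(2rx_k).
\]
By~\eqref{eq:Gtype} and~\eqref{eq:riemann}, $c_\rho L^{2-\rho}\le2^\rho J(\psi)$.

Next, rescale the variable in~\eqref{eq:integral} by a factor $y>0$ and apply
Jensen's inequality:
\[
F_{K_k}(r)\ge n\Bigl[\log y+\frac12
-\frac12\,\E\Bigl(\frac{y\|Z\|}{\sqrt n}-rx_k\Bigr)^2\Bigr].
\]
Since $\|Z\|/\sqrt n\to1$ in $L^2$, we get $F_{K_k}(r)\ge2k(\Phi(rx_k)-o(1))$ as
$r\to\infty$, uniformly for $rx_k\in[1/R,R]$. Sum over these $k$ and let
$R\to\infty$. This gives
\[
\sigma\ge J(\Phi)\ge A_\rho^{\mathrm{cvx}}L^{2-\rho}.
\]
So \eqref{eq:A3} is an equality, with $\sigma=J(\Phi)$.
\end{example}

\begin{example}[A product of simplices]\label{ex:product}
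Let $N_k=\lceil e^{2k}\rceil$, $b_k=2\sqrt k\,x_k$, and
\[
T_k=\{0\}\cup\{b_ke_{k,i}:1\le i\le N_k\},\qquad
T=\Bigl\{\sum_kt_k:t_k\in T_k\Bigr\}.
\]
Since $\sum_kb_k\sqrt k<\infty$, this is a compact GB-set. The points with
$t_j=0$ for all $j>k$ number $\exp((1+o(1))k^2)$. They form an $\eps_k$-net of
$T$, where
\[
\eps_k^2=\sum_{j>k}b_j^2\sim\eta\,k^{-4/\eta}.
\]
As $\eps_{k+1}\sim\eps_k$, it follows that $E\le\eta^{\eta/2}$, that is,
$(\eta E)^{1-\rho/2}\le\eta$.

By~\eqref{eq:simplex} and the monotonicity of $F_{T_k}$,
\[
F_{T_k}(r)\ge\max_{0<s\le r}\Bigl[sb_k\mu_{N_k}-\frac{s^2b_k^2}{2}\Bigr]
=\mu_{N_k}^2\,\psi\Bigl(\frac{rb_k}{\mu_{N_k}}\Bigr).
\]
Since $\mu_{N_k}\sim2\sqrt k$, the right-hand side is $(1+o(1))\,4k\,\psi(rx_k)$,
uniformly for $rx_k\in[1/R,R]$. Summing as before, we get
$\sigma\ge2J(\psi)=\eta/(\rho(1-\rho))$. So the upper bound in~\eqref{eq:A2} is
an equality.
\end{example}

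\begin{example}[Monotone functions]
Let $K\subset L^2[0,1]$ be the set of nonincreasing functions with values in
$[0,1]$. Its intrinsic volumes were found by Gao and Vitale \cite{GV01}, and its
Steiner entire function has order $2/3$ and type $\frac32(2\pi)^{1/3}$
\cite{DGZ25}. From the order one gets $\eta=1$ and $\alpha=1/2$ \cite{DGZ26}.
Here $\sigma=3/2$, so Theorem~A gives in addition
\[
1.84\le\limsup_{\delta\to0}\frac{\theta(X,\delta)}{\sqrt\delta}\le2^{7/4}
\quad\text{almost surely},
\]
and $3^{-3/2}\le\limsup_{\eps\to0}\eps\log N(K,\eps)\le2^{3/2}$.
\end{example}

\end{document}
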